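\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}

\title{\bf The optimal Post Randomization matrix under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Post Randomization Method (PRAM) protects a variable with $S$ categories by passing it through a stochastic matrix. Ayed, Battiston and Camerlenghi choose this matrix, among those with constant off-diagonal entries in each row, by maximizing Mutual Information under $\alpha$-Differential Privacy. When $e^\alpha+e^{-\alpha}\le S-2$, they reduce the problem to a search over the $2^S$ vertices of a polytope. In this work, we solve the problem for every $S$, every $\alpha$ and every distribution of the data. If $e^\alpha\le S-2$, one of three explicit matrices is optimal, each of the three is needed, and a single inequality decides whether randomized response is optimal for all distributions at once. For larger $\alpha$, we find all the vertices and show that fewer than $2S^2$ of them have to be examined. For matrices of arbitrary form, we give an exact condition for the optimality of randomized response and a fully polynomial approximation scheme.
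\end{abstract}

\section{Introduction}

A statistical agency that publishes microdata must prevent respondents from being recognized through variables such as occupation or place of residence. \emph{Post Randomization Methods} (Gouweleeuw et al., 1998) do so by replacing category $i$ with category $j$ with probability $M_{ij}$. The matrix $M$ determines both how well the respondents are protected and how useful the published file is.

Ayed, Battiston and Camerlenghi (2020) measure protection by \emph{Differential Privacy} and usefulness by the \emph{Mutual Information} between the true and the released category. In their model each of the $S$ categories has its own probability of being retained, and a record that is not retained moves to a uniformly chosen other category. They prove that the optimum is attained at a vertex of the feasible polytope. Their main result lists the vertices when $S\ge4$ and $e^\alpha+e^{-\alpha}\le S-2$.

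The list has $2^S$ elements, and it does not say which of them is optimal. Numerical routines do not settle this question, since a convex function can have many local maxima on a polytope. Indeed, we will see that ten of the sixteen solutions tabulated in that paper are not optimal.

In this work we solve the program. When $e^\alpha\le S-2$, which covers the whole range above, the $2^S$ candidates reduce to three, and the optimum is found in linear time. When $e^\alpha>S-2$, two new families of vertices appear, one of them exponentially large, and we reduce them to a list of quadratic size. We also go beyond the prescribed form of $M$, where the known general solution is a linear program with $2^S$ variables.

Section 2 reviews earlier work and the results we borrow. Section 3 describes the feasible set, states the main result, Proposition \ref{main}, and treats general matrices. Section 4 revisits the simulated scenarios of Ayed et al.\ (2020), and Section 5 lists some open questions. All proofs are in the Appendix.

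\section{Literature Review}

\subsection{PRAM and Differential Privacy}

Let $X$ take values in $\{1,\dots,S\}$ with probabilities $p=(p_1,\dots,p_S)$, and let $\mathbb P(Z=j\mid X=i)=M_{ij}$. When the records are perturbed independently, $\alpha$-Differential Privacy (Dwork et al., 2006) amounts to
\begin{equation}\label{dp}
M_{ij}\le e^\alpha M_{i'j}\qquad\text{for all } i,i',j.
\end{equation}
For an i.i.d.\ sample, the Mutual Information between the raw and released files is the sample size times $I(X,Z)=H(Z)-H(Z|X)$, where $H$ is the entropy. This is a convex function of $M$ (Cover and Thomas, 2006, Theorem 2.7.4), so its maximum over a polytope is attained at a vertex. Throughout, $\alpha>0$ and
\[
r=S-1,\qquad \lambda=e^\alpha,\qquad a=\lambda-1,\qquad \bar a=a/\lambda,\qquad \varphi(z)=z\log z,\qquad p(A)=\sum_{k\in A}p_k .
\]

\subsection{Optimal private mechanisms}

Kairouz, Oh and Viswanath (2016, Theorems 2 and 4) show that the maximum of $I(X,Z)$ over all stochastic matrices satisfying \eqref{dp} equals
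\begin{equation}\label{lp}
\max\Big\{\sum_{A}\theta_A\,\mu(p(A)):\ \theta\ge0,\ \sum_A\theta_A\big(1+a\,\mathbb I(k\in A)\big)=1\ \text{for all }k\Big\},
\end{equation}
where $A$ ranges over the subsets of $\{1,\dots,S\}$ and $\mu(t)=t\varphi(\lambda)-\varphi(1+at)$. A feasible $\theta$ describes the \emph{staircase} matrix with columns $\theta_A(1+a\,\mathbb I(\cdot\in A))$, and the objective is its Mutual Information. They also prove that randomized response is optimal once $\alpha$ exceeds some threshold depending on $p$. Wang et al.\ (2016) treat uniform $p$, and Nam, Park and Lee (2026) use symmetry to reduce programs of this kind. Holohan, Leith and Mason (2017) study the extreme points of the set \eqref{dp}.

Recent algorithmic work concerns the information that $Z$ carries about a hypothesis on the law of $X$. Ghazi et al.\ (2026) solve the case of two hypotheses in cubic time. Ravi (2026) reaches any additive accuracy in polynomial time for a fixed number of hypotheses, and obtains constant factor approximations and hardness results when that number grows. Program \eqref{lp} corresponds to $S$ hypotheses, each a point mass, so these algorithms do not give an approximation scheme for it. None of these works solves the program of Ayed et al.\ (2020), whose solution need not be a staircase matrix.

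\subsection{Comparison of symmetric matrices}

Let $M_\delta$ have diagonal entries $1-\delta$ and off-diagonal entries $\delta/r$. We use the following consequence of Theorem 3 of Makur and Polyanskiy (2018).

\medskip
\noindent\textbf{Fact 1}: If $0\le\delta\le r/S$ and $\delta'=(1-\delta)/(1-\delta+\delta/r^2)$, then for every law of $X$ the Mutual Information under $M_\delta$ is at least that under $M_{\delta'}$.
\medskip

That paper compares matrices through $\chi^2$-divergences, an idea that we also use in Lemma \ref{lem1}.

\section{Exact solution of the PRAM program}

\subsection{Model of PRAM}

The binary case is solved in Ayed et al.\ (2020), so we take $S\ge3$. We label the categories so that $p_1\ge\dots\ge p_S>0$. Row $k$ of $M$ has diagonal entry $q_k$ and all other entries equal to $b_k=(1-q_k)/r$. We use $b=(b_1,\dots,b_S)$ as the parameter. Condition \eqref{dp} becomes
\begin{equation}\label{con}
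rb_k+\lambda b_l\ge1,\qquad \lambda rb_k+b_l\le\lambda,\qquad b_k\le\lambda b_l\qquad (k\ne l).
\end{equation}
These inequalities force all entries of $M$ to be positive, and they define a polytope $\mathcal T_\alpha$. The program is
\begin{equation}\label{prog}
\max_{b\in\mathcal T_\alpha}f(b),\qquad f(b)=I(X,Z)=\sum_kp_k\{\varphi(1-rb_k)+r\varphi(b_k)\}-\sum_j\varphi(m_j),
\end{equation}
where $m_j=\sum_kp_kb_k+p_j(1-Sb_j)$ is the law of $Z$. One evaluation of $f$ takes $O(S)$ operations.

\subsection{Feasible set}

Define
\[
b_+=\frac1{r+\lambda},\qquad b_-=\frac{\lambda}{\lambda r+1},\qquad
\ell(x)=\frac{1-\max(r,\lambda)\,x}{\min(r,\lambda)},\qquad u(y)=\lambda(1-ry).
\]
We have $b_+<1/S<b_-$. \emph{Randomized response} is the vector $R=(b_+,\dots,b_+)$.

\begin{proposition}\label{vert}
For all $S\ge3$ and $\alpha>0$, the vertices of $\mathcal T_\alpha$ are the following, where $s\ne l$ range over the categories.
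\begin{enumerate}
\item The vectors of $\{b_+,b_-\}^S$ in which neither value occurs exactly once. If $\lambda=r$, those in which $b_+$ occurs exactly twice are excluded.
\item $V^s$: $b_s=u^{-1}(b_+)$, and $b_k=b_+$ for $k\ne s$.
\item $W^s$: $b_s=x_0$, and $b_k=\ell(x_0)$ for $k\neq s$, where $x_0$ solves $\ell(x)=\min(\lambda x,b_-)$.
\item Only if $\lambda>S-2$, the vectors $U^{s,L}$ with $s\notin L$ and $|L|\le S-3$: $b_s=b_-/\lambda$, $b_k=b_*:=\ell(b_-/\lambda)$ for $k\in L$, and $b_k=b_-$ otherwise.
\item Only if $\lambda>S-2$, the vectors $Y^{s,l}$: $b_s=x_2$, $b_l=\lambda x_2$, and $b_k=\ell(x_2)$ otherwise, where $x_2$ solves $\ell(x)=u(\lambda x)$.
\end{enumerate}
\end{proposition}

For $\lambda\le S-2$, types 1--3 are the $2^S$ vectors in Proposition 3.2 of Ayed et al.\ (2020). In their notation, $b_\pm$ corresponds to $q_k=v_{\pm\alpha}$, while $q_s=v_{\min}$ in $V^s$ and $q_s=v_{\max}$ in $W^s$. Their list is therefore valid exactly when $e^\alpha\le S-2$.

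\subsection{Optimal matrix}

We can now state the main result.

\begin{proposition}\label{main}
Let $S\ge3$, $\alpha>0$ and $p_1\ge\dots\ge p_S>0$.
\begin{enumerate}
\item Every vertex $b$ of type 1 or 2 satisfies $f(b)\le f(R)$. The inequality is strict if the coordinates of $b$ are not all equal.
\item If $e^\alpha\le S-2$, then
\[
\max_{b\in\mathcal T_\alpha}f(b)=\max\{f(R),\,f(W^1),\,f(W^2)\}.
\]
\item If $e^\alpha>S-2$, the maximum is attained at one of the $2S^2-2S+1$ vertices $R$, $W^s$, $Y^{s,l}$ and $U^{s,L}$ with $L$ an initial segment, possibly empty, of $\{1,\dots,S\}\setminus\{s\}$.
\end{enumerate}
\end{proposition}

Thus \eqref{prog} is solved exactly with $O(S)$ arithmetic operations and logarithms when $e^\alpha\le S-2$, and with $O(S^3)$ in general. The candidates depend on $p$ only through the ranking of the categories.

To make part 2 explicit, put $\gamma=(\lambda-1/\lambda)/r$ and $\beta=1-\gamma$. When $\lambda\le S-2$,
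\begin{equation}\label{gam}
r\gamma=a+\bar a=2\sinh\alpha,\qquad \gamma\le\bar a,\qquad \beta\ge1/\lambda>1/r .
\end{equation}
In units of $b_-$, row $s$ of $W^s$ has diagonal entry $\lambda$ and other entries $\beta$. The remaining rows have diagonal entry $1/\lambda$ and other entries $1$. With $K=\alpha(\lambda+1/\lambda)+r\varphi(\beta)$, this gives
\begin{align}
f(R)&=b_+\Big\{\varphi(\lambda)-\sum_j\varphi(1+ap_j)\Big\},\label{fR}\\
f(W^s)&=b_-\Big\{\varphi(1/\lambda)+Kp_s-\varphi(1+ap_s)-\sum_{j\ne s}\varphi(1-\bar ap_j-\gamma p_s)\Big\}.\label{fW}
\end{align}

A curator may not know $p$, or may not want the published matrix to reveal anything about it. The next result says when $R$ can be used without looking at $p$.

\begin{proposition}\label{univ}
Let $e^\alpha\le S-2$. Then $R$ solves \eqref{prog} for every $p$ if and only if
\begin{equation}\label{crit}
a\alpha\,b_+\ \ge\ b_-\{\alpha(\lambda+\beta)+r\beta\log\beta\}.
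\end{equation}
If \eqref{crit} is strict, then $f(W^s)<f(R)$ for every $s$ and every positive $p$.
\end{proposition}

\subsection{Examples}

We show that none of the three candidates in Proposition \ref{main} can be removed.

\subsubsection{Fixed privacy level}
Fix $\alpha$ and let $S\to\infty$. The difference of the two sides of \eqref{crit}, divided by $b_-$, tends to $2(\sinh\alpha-\alpha)>0$. For all large $S$, then, $R$ is strictly better than $W^1$ and $W^2$, whatever $p$ is.

\subsubsection{A few dominant categories}
Let $S\to\infty$ with $\lambda\le S-2$ and $\lambda/S\to\tau$, and let $p$ be fixed with finite support. The columns outside the support are identical and can be merged. In the limit, $R$ reveals the category with probability $\tau/(1+\tau)$ and otherwise erases it. The matrix $W^s$ reveals category $s$ with probability $\tau$ and erases in all other cases. With $H_2$ the binary entropy,
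\[
f(R)\to\frac{\tau}{1+\tau}H(X),\qquad f(W^s)\to H_2(\tau p_s)-p_sH_2(\tau).
\]
For $\tau=1$ and $p=(\frac12,\frac14,\frac14)$, the limits for $R,W^1,W^2$ are $\frac34\log2$, $\log2$ and $H_2(\frac14)$, so $W^1$ is strictly best. For $\tau=\frac12$ and $p=(1-t,t)$, they are $\frac13t\log\frac1t$, $0$ and $\frac12t\log\frac1t$, each up to $O(t)$. So $W^2$ is strictly best for small $t$. By continuity, both conclusions hold for a large finite $S$ and a nearby positive $p$.

\subsection{General matrices}

We now allow $M$ to be any stochastic matrix satisfying \eqref{dp}, and write $I^*$ for the value of \eqref{lp}.

\begin{proposition}\label{gen}
\begin{enumerate}
\item We have $f(R)=I^*$ if and only if
\begin{equation}\label{crit2}
\varphi(1+ap_{S-1}+ap_S)-\varphi(1+ap_{S-1})-\varphi(1+ap_S)\ \ge\ f(R).
\end{equation}
\item Given rational $p$, $e^\alpha$ and $\eta\in(0,1)$, one can compute an $S\times S$ stochastic matrix that satisfies \eqref{dp} and has $I(X,Z)\ge(1-\eta)I^*$, in time polynomial in $1/\eta$ and the length of the input.
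\end{enumerate}
\end{proposition}

Part 1 replaces the sufficient condition of Kairouz et al.\ (2016) with a necessary and sufficient one. Part 2 removes the exponential cost of their program at every privacy level, with an arbitrarily small relative loss.

\section{Numerical illustration}

Ayed et al.\ (2020) tabulate numerical solutions of \eqref{prog} in four scenarios, each with $\alpha=0.5,1,1.5,2$. The six entries of Scenarios I and II with $\alpha\le1.5$ are non-constant vertices of type 1, and three entries of Scenario III are of type 2. By Proposition \ref{main}, randomized response is strictly better than all nine.

Scenarios III and IV have $S=30$. Table \ref{tab} shows that \eqref{crit} is then strict at all four privacy levels, so $R$ is optimal for every $p$. In particular, the vertex of type 3 reported in Scenario IV for $\alpha=0.5$ is not optimal either.

\begin{table}[h!]
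\centering
\begin{tabular}{|c||c|c|c|c|}\hline
$\alpha$ & $0.5$ & $1$ & $1.5$ & $2$\\ \hline\hline
left side & $0.0106$ & $0.0542$ & $0.1560$ & $0.3512$\\ \hline
right side & $0.0096$ & $0.0472$ & $0.1394$ & $0.3438$\\ \hline
\end{tabular}
\caption{The two sides of \eqref{crit} for $S=30$.}\label{tab}
\end{table}

\section{Conclusions and future work}

We have described the feasible set of the PRAM program for all parameters and replaced the exponential search over its vertices by a short explicit list. For $e^\alpha\le S-2$, the curator either uses randomized response or singles out one of the two most frequent categories.

We do not claim that the list for $e^\alpha>S-2$ is minimal. It would be interesting to know whether a bounded number of candidates suffices there too, and what replaces \eqref{crit}. Another direction is to treat structures between \eqref{prog} and \eqref{lp}, such as matrices that are constant on blocks of related categories.

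\section*{Appendix}

\subsection*{A.1\quad Proof of Proposition \ref{vert}}

With the coordinates sorted increasingly, \eqref{con} is equivalent to
\[
b_{(2)}\ge\ell(b_{(1)}),\qquad b_{(S-1)}\le u(b_{(S)}),\qquad b_{(S)}\le\lambda b_{(1)}.
\]
The maps $\ell$ and $u$ are decreasing, with fixed points $b_+$ and $b_-$. Hence at most one coordinate is below $b_+$ and at most one is above $b_-$. This observation and the resulting four cases come from Ayed et al.\ (2020).

Put $x_1=\ell^{-1}(b_-)$ and $y_1=u^{-1}(b_+)$. Then $b_-<y_1<\lambda b_+$, the second inequality being equivalent to $\lambda+1<\lambda r$. Moreover,
\[
\lambda x_1\ge b_-\iff \lambda r+1\ge\lambda\min(r,\lambda)+\max(r,\lambda)\iff\lambda\le S-2 .
\]
The polytope $\mathcal T_\alpha$ is the union of the following pieces:
\begin{itemize}
\item[(a)] the cube $[b_+,b_-]^S$;
\item[(b)] $b_l=y\in[b_-,y_1]$, with the other coordinates in $[b_+,u(y)]$;
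\item[(c)] $b_s=x\in[x_0,b_+]$, with the other coordinates in $[\ell(x),\min(\lambda x,b_-)]$;
\item[(d)] $(b_s,b_l)=(x,y)$ in the triangle with vertices $(b_+,b_-)$, $(b_+,y_1)$, $(x_1,b_-)$ and satisfying $y\le\lambda x$, with the other coordinates in $[\ell(x),u(y)]$.
\end{itemize}
If $\lambda\le S-2$, then $x_0=x_1$, the minimum in (c) is always $b_-$, and the condition $y\le\lambda x$ in (d) is redundant. If $\lambda>S-2$, then $x_0<b_-/\lambda<b_+<b_*<b_-$. In this case we split (c) at $x=b_-/\lambda$. The condition $y\le\lambda x$ in (d) cuts off the vertex $(x_1,b_-)$ and creates the vertices $(b_-/\lambda,b_-)$ and $(x_2,\lambda x_2)$.

In each of (b)--(d), the exceptional coordinates now range over an interval or a polygon. The others range over a nonempty interval whose endpoints are affine functions of the exceptional ones. Such a set is the convex hull of the points where the exceptional coordinates are at a vertex and every other coordinate is at an endpoint. Every vertex of $\mathcal T_\alpha$ is therefore a corner of the cube, a $V^s$, a $W^s$ or, if $\lambda>S-2$, a $Y^{s,l}$ or a $U^{s,L}$ with $L$ of any size. It remains to decide which of these points are determined by their tight constraints.

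The equations $\lambda rb_k+b_l=\lambda$ on a group of two or more coordinates have the unique solution $b_-$. The equations $rb_k+\lambda b_l=1$ on such a group have the unique solution $b_+$, except when the group has size two and $\lambda=r$. No other constraint is tight at a corner of the cube. This gives type 1.

At $V^s$, the equations $b_k=u(b_s)$ make the coordinates $k\ne s$ equal, and $rb_k+\lambda b_l=1$ fixes their value. The point $W^s$ for $\lambda\le S-2$ and the points $U^{s,L}$ with $|L|\le S-3$ have at least two coordinates equal to $b_-$. These are determined, and they determine $b_s$ and then the coordinates in $L$. For $\lambda>S-2$, the points $W^s$ and $Y^{s,l}$ are determined by $b_k=\ell(b_s)=\lambda b_s$ and by $b_l=\lambda b_s$, $b_k=\ell(b_s)=u(b_l)$, respectively. Finally, if $|L|\ge S-2$, only $S-1$ distinct constraints are tight at $U^{s,L}$, one for each $k\ne s$, so this point is not a vertex. \qed

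\subsection*{A.2\quad Proof of Proposition \ref{main}}

Since the maximum is attained at a vertex, the result follows from Proposition \ref{vert} and the three lemmas below.

\begin{lemma}\label{lem1}
If $b\in\{b_+,b_-\}^S$ or $b=V^s$, then $f(b)\le f(R)$, strictly if $b$ is not constant.
\end{lemma}

\noindent\textbf{Proof.}
In Fact 1, $\delta=rb_+$ gives $\delta'=rb_-$, which settles the constant case. Otherwise, let $A=\{k:b_k=b_+\}$ and let $B$ be its complement. Let $P$ be the law of $Z$ given $X\in A$, which is the same under $R$ and $b$. Let $Q$ and $Q'$ be the laws of $Z$ given $X\in B$ under $R$ and $b$, respectively. With $\bar t=1-t$, put
\[
J_t(P,Q)=H(tP+\bar tQ)-tH(P)-\bar tH(Q),\qquad
\Delta_t(P,Q)=-\partial_t^2J_t(P,Q)=\sum_j\frac{(P_j-Q_j)^2}{tP_j+\bar tQ_j}.
\]
By the chain rule,
\[
f(b)=J_{p(A)}(P,Q')+p(A)\,I(X,Z\mid X\in A)+p(B)\,I(X,Z\mid X\in B).
\]
Replacing $b$ by $R$ leaves the second term unchanged. It does not decrease the third, by Fact 1 or, if $b=V^s$, because $|B|=1$. Since $J_0=J_1=0$, it suffices to prove that
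\[
D:=\Delta_t(P,Q)-\Delta_t(P,Q')>0\qquad\text{for all }t\in(0,1).
\]
As $\Delta_t$ is homogeneous, we may measure $P,Q,Q'$ in units of $b_+$. Let $\pi_j=p_j/p(A)$ on $A$ and $\pi_j=p_j/p(B)$ on $B$. Then $(P_j,Q_j)$ equals $(1+a\pi_j,1)$ on $A$ and $(1,1+a\pi_j)$ on $B$.

\medskip
\emph{Case $b\in\{b_+,b_-\}^S$.} Put $\kappa=b_-/b_+\in(1,\lambda)$, $\epsilon=\kappa/\lambda$, $g=\kappa-1$ and $c=t+\bar t\kappa=1+\bar tg$. Then $Q'_j=\kappa$ on $A$ and $Q'_j=\kappa-\epsilon a\pi_j$ on $B$. Comparing total masses gives $Sg=a(1+\epsilon)$. We apply the identity
\[
c^2\frac{(z-g)^2}{c+\sigma z}=cg^2-g(2c+\sigma g)z+\frac{(c+\sigma g)^2z^2}{c+\sigma z}
\]
with $(z,\sigma)=(a\pi_j,t)$ on $A$ and $(z,\sigma)=(\epsilon a\pi_j,-\bar t)$ on $B$. Summing over $j$,
\[
c^2\Delta_t(P,Q')=-ag(\kappa+\epsilon)+\sum_{j\in A}\frac{\kappa^2a^2\pi_j^2}{c+ta\pi_j}+\sum_{j\in B}\frac{\epsilon^2a^2\pi_j^2}{c-\bar t\epsilon a\pi_j}.
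\]
On the other hand $\Delta_t(P,Q)=\Sigma_A+\Sigma_B$, where
\[
\Sigma_A=\sum_{j\in A}\frac{a^2\pi_j^2}{1+ta\pi_j}\le\frac{a^2}{1+ta},\qquad
\Sigma_B=\sum_{j\in B}\frac{a^2\pi_j^2}{1+\bar ta\pi_j}\ge\frac{a^2}{S+\bar ta}=\frac{ag}{c+\epsilon}.
\]
The first bound uses $\pi_j\le1$, and the second uses the Cauchy--Schwarz inequality. Since $c\ge1$ and $\pi_j\le1$, the two sums in $c^2\Delta_t(P,Q')$ are at most $\kappa^2\Sigma_A$ and $\rho\Sigma_B$, where
\[
\rho=\epsilon^2\,\frac{t+\bar t\lambda}{t+\bar t\epsilon}\le\epsilon(t+\bar t\lambda)\le c\le c^2 .
\]
Using $\kappa^2-c^2=tg(\kappa+c)$, we obtain
\[
\frac{c^2D}{ag}\ \ge\ \kappa+\epsilon-\frac{(\kappa+c)ta}{1+ta}+\frac{c^2-\rho}{c+\epsilon}
=\frac{\kappa+c}{1+ta}-\frac{\rho-\epsilon^2}{c+\epsilon}.
\]
The right side is positive, because $\lambda\epsilon=\kappa>1$ gives
\[
(\rho-\epsilon^2)(1+ta)=\epsilon^2\,\bar t(\lambda-\epsilon)\frac{t\lambda+\bar t}{t+\bar t\epsilon}\le\bar t\kappa^2\le c\kappa<(c+\epsilon)(\kappa+c).
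\]

\emph{Case $b=V^s$.} Now $B=\{s\}$, $Q'_j=1+\gamma$ on $A$, and $Q'_s=1/\lambda=Q_s-r\gamma$. From the identity $\bar t^{\,2}\Delta_t(P,Q)=\sum_jP_j^2/(tP_j+\bar tQ_j)-\sum_jP_j$, we get
\[
\frac{\bar tD}{\gamma}=\sum_{j\in A}\frac{P_j^2}{(tP_j+\bar t)(tP_j+\bar t+\bar t\gamma)}-\frac{r\lambda}{(1+ta)(1+\bar ta)}.
\]
For $j\in A$ we have
\[
tP_j+\bar t+\bar t\gamma\le(1+\bar t\gamma)(tP_j+\bar t),\qquad \frac{P_j}{tP_j+\bar t}\ge1+\frac{\bar ta\pi_j}{1+ta}.
\]
The sum is therefore at least $\{r+2\bar ta/(1+ta)\}/(1+\bar t\gamma)$. Since $r\lambda\gamma=a(a+2)$,
\[
r(1+ta)(1+\bar ta)+2\bar ta(1+\bar ta)-r\lambda(1+\bar t\gamma)=\bar ta^2(rt+2\bar t-1)>0,
\]
and so $D>0$. \qed

\begin{lemma}\label{lem2}
If $\lambda\le S-2$ and $s\ge3$, then $f(W^s)\le f(W^2)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $x=p_s$, $y=p_2$ and $w=(x+y)/2$. Since $x\le y\le p_1$, we have $y\le1/2$ and $w\le1/3$. Define
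\begin{align*}
G(t)&=Kt-\varphi(1+at)+\varphi(1-\bar at)-\varphi(1-\gamma t)-\sum_{j\ne2,s}\varphi(1-\bar ap_j-\gamma t),\\
E(x,y)&=\varphi(1-\bar ay-\gamma x)-\varphi(1-\bar ay)-\varphi(1-\gamma x).
\end{align*}
By \eqref{fW},
\[
\{f(W^2)-f(W^s)\}/b_-=G(y)-G(x)+E(x,y)-E(y,x).
\]
The expansion $\varphi(1-z)=-z+\sum_{k\ge2}z^k/\{k(k-1)\}$ gives $E(x,y)=\sum_{i,j\ge1}c_{ij}(\bar ay)^i(\gamma x)^j$ with $c_{ij}=c_{ji}>0$. As $\gamma\le\bar a$ and $x\le y$,
\[
E(x,y)-E(y,x)=\sum_{i>j}c_{ij}(\bar a^i\gamma^j-\bar a^j\gamma^i)(y^ix^j-y^jx^i)\ge0 .
\]

It remains to prove $G(y)\ge G(x)$. Since $r\gamma=a+\bar a$,
\[
G'(t)=K-a\log(1+at)-\bar a\log(1-\bar at)+\gamma\Big\{\log(1-\gamma t)+\sum_{j\ne2,s}\log(1-\bar ap_j-\gamma t)\Big\}.
\]
Let $t\in[x,y]$. By concavity, the sum is smallest when one index $j$ carries the whole mass $1-2w$. The corresponding argument is $(1-2w)/\lambda+t\beta+(2w-t)$, a convex combination of $1/\lambda$, $\beta$ and $1$. Its logarithm is thus at least $t\log\beta-(1-2w)\alpha$. Also $\log(1-\gamma t)\ge2t\log(1-\gamma/2)$, because $t\le1/2$. Hence
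\[
G'(t)\ge K-a\log(1+at)-\bar a\log(1-\bar at)+\gamma\big\{2(r-1)t\log(1-\tfrac\gamma2)+t\log\beta-(1-2w)\alpha\big\}.
\]
The right side is convex in $t$, so its integral over $[x,y]$ is at least $y-x$ times its value at $w$. That value is $h(w)+C$, where
\begin{align*}
h(t)&=\alpha(\lambda+1/\lambda)-a-\bar a-a\log(1+at)-\bar a\log(1-\bar at),\\
C&=r\big\{\varphi(\beta)+\gamma+2w\gamma\log(1-\tfrac\gamma2)\big\}-\gamma w\log\Big(1+\frac{\gamma^2}{4\beta}\Big)-\gamma(1-2w)\alpha .
\end{align*}
The expression in braces equals
\[
\sum_{k\ge1}\frac{\gamma^{k+1}}k\Big(\frac1{k+1}-\frac{2w}{2^k}\Big)\ \ge\ (1-2w)\frac{\gamma^2}2+\frac{\gamma^3}{12}.
\]
By \eqref{gam}, $r\gamma/2\ge\alpha$ and $\gamma w\log(1+\gamma^2/(4\beta))\le r\gamma^3/12$. So $C\ge0$.

Direct computation gives $\int_0^1h=0$ and
\[
-h'(t)=\frac{a^3(\lambda+1)}{\lambda}\cdot\frac{1-t}{\lambda+a^2t(1-t)}.
\]
Thus $h$ is decreasing, and $t|h'(t)|$ is an increasing function of $t(1-t)$. Let $\rho$ be the value of $t|h'(t)|$ at $t=1/3$. Then
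\[
h(w)\ge h(\tfrac13)=\int_{1/3}^1(1-t)|h'(t)|\,dt-\int_0^{1/3}t|h'(t)|\,dt
\ge\rho\int_{1/3}^{2/3}\frac{1-t}{t}\,dt-\frac\rho3=\rho\Big(\log2-\frac23\Big)>0 .
\]
This proves $G(y)\ge G(x)$. \qed

\begin{lemma}\label{lem3}
Let $\lambda>S-2$. If $L$ is not an initial segment of $\{1,\dots,S\}\setminus\{s\}$, then the vertex $U^{s,L}$ is not optimal.
\end{lemma}

\noindent\textbf{Proof.}
Here $1\le|L|\le S-3$, so $r\ge3$. Let $B$ be the complement of $L\cup\{s\}$, let $l=\min B$, and choose $k\in L$ with $k>l$. Then $p_k\le p_l$, and $p_j\le p_l$ for all $j\in B$. We let $(b_k,b_l)$ vary over the square $[b_*,b_-]^2$ and keep the other coordinates fixed. All these points are feasible, by (c) in Section A.1. Write $F(b_k,b_l)$ for the value of $f$, so that $f(U^{s,L})=F(b_*,b_-)$. Differentiating \eqref{prog},
\begin{equation}\label{der}
\frac{\partial_kF}{p_k}=r\log\frac{b_k}{1-rb_k}+\sum_j\log\frac{m_k}{m_j},\qquad
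\frac{\partial_k\partial_lF}{p_kp_l}=\frac r{m_k}+\frac r{m_l}-\sum_{j\ne k,l}\frac1{m_j}.
\end{equation}

We first show that the mixed derivative is positive on the square. Write $m_j=c+p_jd_j$, with $c=\sum_ip_ib_i$ and $d_j=1-Sb_j$. Put $\delta=Sb_--1=\bar ab_-$. The first inequality of \eqref{con} gives $b_*\ge(1-b_-)/r=b_--\delta/r$, with equality if $\lambda\ge r$. Hence
\[
b_*>\delta(r-1)/r,\qquad -\delta\le d_k,d_l\le\delta/r .
\]
Since $c\ge p_kb_*$, we get $m_k\le cr/(r-1)$, and likewise for $m_l$. Let $J=\{j\ne k,l:d_j<0\}$. Using $c/m_j=1-p_jd_j/m_j$,
\[
c\,\frac{\partial_k\partial_lF}{p_kp_l}\ \ge\ r-1-T,\qquad T=\sum_{j\in J}\frac{p_j|d_j|}{m_j}.
\]
Suppose $\lambda\le r$. For $j\in J$, the bound $b_j\le b_-$ gives $|d_j|\le\bar ab_j$. So $\sum_Jp_j|d_j|<\bar ac$ and $m_j>c/\lambda$, whence $T<\lambda-1\le r-1$. Suppose instead $\lambda>r$. Then $d_s>0$ and $1-Sb_*=\delta/r>0$, so $J=B\setminus\{l\}$ and $d_j=-\delta$ on $J$. For $j\in J$,
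\[
m_j\ge p(J)b_-+p_lb_*-p_j\delta>\delta\{p(J)-p_j/r\}\ge\delta\,p(J)(r-1)/r,
\]
whence $T<r/(r-1)<r-1$. In both cases $\partial_k\partial_lF>0$.

It follows that
\begin{align*}
\frac{F(b_-,b_-)-F(b_*,b_-)}{p_k}+\frac{F(b_*,b_*)-F(b_*,b_-)}{p_l}
&=\int_{b_*}^{b_-}\Big\{\frac{\partial_kF(y,b_-)}{p_k}-\frac{\partial_lF(b_*,y)}{p_l}\Big\}dy\\
&>\int_{b_*}^{b_-}\Big\{\frac{\partial_kF(y,y)}{p_k}-\frac{\partial_lF(y,y)}{p_l}\Big\}dy .
\end{align*}
By \eqref{der}, the last integrand is $S\log(m_k/m_l)$. Put $z=1-Sy$ and $\sigma=(p_k+p_l)/S$. On the diagonal $c=c_0-\sigma z$ for a constant $c_0$, so the last integral equals
\[
\int_{-\delta}^{1-Sb_*}\log\frac{c_0+(p_k-\sigma)z}{c_0+(p_l-\sigma)z}\,dz .
\]
The integrand is nonnegative for $z\le0$. If $z>0$ is in the range of integration, then so is $-z$, and the two values have a nonnegative sum because $|p_k-\sigma|\le p_l-\sigma$. The integral is therefore nonnegative, and one of $F(b_-,b_-)$ and $F(b_*,b_*)$ exceeds $F(b_*,b_-)$. \qed

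\subsection*{A.3\quad Proof of Proposition \ref{univ}}

We use an elementary remark twice. Let $\psi$ be smooth and vanish at both ends of an interval. Suppose it is convex on an initial part and concave on the rest, where either part may be empty. If its derivative at the left end is nonnegative, then $\psi\ge0$. Indeed, $\psi$ lies above its tangent on the convex part and above its chord on the concave part. If that derivative is positive, then $\psi>0$ in the interior.

By Proposition \ref{main}, we only have to compare $R$ with $W^s$. Fix $t=p_s$ and put $\omega=1-t$. By \eqref{fR} and \eqref{fW}, the difference $f(R)-f(W^s)$ is a function of $t$ plus $\sum_{j\ne s}\chi(p_j)$, where
\[
\chi(z)=b_-\varphi(1-\gamma t-\bar az)-b_+\varphi(1+az),\qquad 0\le z\le\omega .
\]
The function $\chi''$ is increasing. Since $\gamma\le\bar a$, we have $1-\gamma t-\bar az\ge\{1+a(\omega-z)\}/\lambda$. With $\epsilon=b_-/(\lambda b_+)$, this gives
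\[
\chi''(z)\le b_+a^2\Big\{\frac{\epsilon}{1+a(\omega-z)}-\frac1{1+az}\Big\}.
\]
Put $x=a\omega$ and $v=\epsilon/(1+\epsilon)=(S+a)/\{S(a+2)\}$. Integrating,
\[
\int_0^\omega z\chi''(z)\,dz\le b_+(1+\epsilon)\{(1+vx)\log(1+x)-x\}.
\]
From $S\ge a+3$ we get $v\le3/(a+6)\le3/(x+6)$. Comparing derivatives shows that $\log(1+x)\le x(x+6)/(4x+6)$ for $x\ge0$. The integral is therefore nonpositive.

Let $\psi$ be $\chi$ minus its chord on $[0,\omega]$. It is concave and then convex, and $\omega\psi'(\omega)=\int_0^\omega z\chi''(z)\,dz\le0$. The remark, applied to $\psi(\omega-\cdot)$, gives $\psi\ge0$. Hence $\sum_{j\ne s}\chi(p_j)\ge\chi(\omega)+(r-1)\chi(0)$. In other words, $f(R)-f(W^s)\ge D(t)$, where $D(t)$ is the same difference when a single category $j\ne s$ carries the mass $1-t$.

We have $D(0)=D(1)=0$ and
\[
D''(t)=\frac{(b_--b_+)a^2}{1+at}+\frac{b_-(\bar a-\gamma)^2}{1/\lambda+(\bar a-\gamma)t}+\frac{b_-(r-1)\gamma^2}{1-\gamma t}-\frac{b_+a^2}{\lambda(1-\bar at)} .
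\]
Each term multiplied by $1-\bar at$ is nonincreasing, so $D$ is convex and then concave. The derivative at $t=0$ of the Mutual Information is the Kullback--Leibler divergence of row $s$ from row $j$. For $R$ and $W^s$, these divergences are the left and right sides of \eqref{crit}, so $D'(0)$ is their difference. The remark now proves sufficiency and the strict statement. If \eqref{crit} fails, then $D(t)<0$ for small $t>0$, and by continuity $f(W^s)>f(R)$ for some positive $p$. \qed

\subsection*{A.4\quad Proof of Proposition \ref{gen}}

\emph{Part 1.} Let $g(t)=\mu(t)-(1+at)f(R)$. By \eqref{fR}, $\sum_kg(p_k)=0$. If $\theta$ is feasible in \eqref{lp}, then $\sum_A\theta_A(1+ap(A))=1$, and $\sum_{A\ni k}\theta_A$ does not depend on $k$. Therefore
\begin{equation}\label{gap}
\sum_A\theta_A\mu(p(A))-f(R)=\sum_A\theta_A\Big\{g(p(A))-\sum_{k\in A}g(p_k)\Big\}.
\end{equation}
By convexity of $\varphi$, the quantity
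\[
g(x+y)-g(x)-g(y)=f(R)-\{\varphi(1+ax+ay)-\varphi(1+ax)-\varphi(1+ay)\}
\]
is nonincreasing in $x$ and in $y$. Under \eqref{crit2}, it is thus nonpositive whenever $x$ and $y$ are the masses of two disjoint nonempty sets. By induction on $|A|$, and since $g(0)\le0$, every term on the right of \eqref{gap} is nonpositive. If \eqref{crit2} fails, give weight $1/(r+a)$ to $\{S-1,S\}$ and to each of $\{1\},\dots,\{S-2\}$. This $\theta$ is feasible and makes \eqref{gap} positive.

\medskip
\emph{Part 2.} We combine two standard devices: rounding of partial sums, as in knapsack approximation schemes (Ibarra and Kim, 1975), and the representation of subsets by paths in a flow network (Val\'erio de Carvalho, 1999).

Let $\xi=\eta/(4S)$. Consider the grid formed by $0$ and the numbers $p_S(1+\xi)^i\le1$, $i\ge0$, which has polynomial size. Build a graph with layers $0,\dots,S$, whose nodes are grid points, starting from $0$ in layer $0$. Two arcs leave the node $z$ of layer $k-1$. One omits $k$ and leads to $z$. The other selects $k$ and leads to $z+p_k$ rounded down to the grid. A path that selects the set $B$ ends at a node $z$ with
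\[
z\le p(B)\le(1+\xi)^Sz\le z':=(1+\eta/2)z .
\]
Keep only the final nodes with $z\le1/2$, and take two copies of the graph. In the first, the path represents $A=B$ and we set $\nu=\mu$. In the second, it represents $A=B^c$ and we set $\nu=\mu(1-\cdot)$. In both, $\nu(p(B))=\mu(p(A))$, and $\nu$ is concave and vanishes at $0$ and $1$.

Give the final node $z$ the reward $\min\{\nu(z),\nu(z')\}$. By concavity, this is at most $\mu(p(A))$ for every path ending at $z$. Conversely, every $A$ is represented by a path with $t=p(B)\le1/2$. If $t=0$, its reward is exact. Otherwise concavity gives
\[
\nu(z)\ge\frac zt\,\nu(t),\qquad \nu(z')\ge\frac{1-z'}{1-t}\,\nu(t),
\]
so its reward is at least $(1-\eta/2)\mu(p(A))$. Replace each reward by a rational lower bound within a further factor $1-\eta/2$. Polynomially many digits suffice, because $\nu''\le-a^2/\lambda$ implies $\nu(z)\ge a^2z(1-z)/(2\lambda)$.

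Nonnegative weights on paths induce a flow, and every flow decomposes into at most as many paths as there are arcs. The $k$th constraint of \eqref{lp} is linear in the flows on the arcs entering layer $k$, and the total reward is linear in the flows entering the final nodes. Maximizing the reward is thus a linear program of polynomial size, with value at least $(1-\eta/2)^2I^*\ge(1-\eta)I^*$.

Solve it, decompose the flow into paths, and compute a basic optimal solution in the weights of these paths. There are $S$ equality constraints, so at most $S$ weights are positive. The corresponding staircase matrix, padded with zero columns, satisfies \eqref{dp}, and its Mutual Information is at least the total reward. \qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ayed, F., Battiston, M. and Camerlenghi, F. (2020). An information theoretic approach to post randomization methods under differential privacy. arXiv:2009.11257.

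Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}, 265--284.

Ghazi, E., Nasser, J., Calmon, F. and Issa, I. (2026). Sort, partition, randomize: optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

Gouweleeuw, J. M., Kooiman, P., Willenborg, L. and de Wolf, P.-P. (1998). Post randomisation for statistical disclosure control: theory and implementation. \emph{Journal of Official Statistics} 14, 463--478.

Holohan, N., Leith, D. J. and Mason, O. (2017). Extreme points of the local differential privacy polytope. \emph{Linear Algebra and its Applications} 534. arXiv:1605.05510.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22, 463--468.

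Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. \emph{Journal of Machine Learning Research} 17(17), 1--51.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory} 64. arXiv:1609.06877.

Nam, S.-H., Park, H.-Y. and Lee, S.-H. (2026). Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319.

Ravi, N. (2026). Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090.

Val\'erio de Carvalho, J. M. (1999). Exact solution of bin-packing problems using column generation and branch-and-bound. \emph{Annals of Operations Research} 86, 629--659.

Wang, S., Huang, L., Wang, P., Nie, Y., Xu, H., Yang, W., Li, X.-Y. and Qiao, C. (2016). Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025.

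\end{document}
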